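# How Small Can the Tasks Be? A Sharp Threshold for Learning Order-Consistent Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a causal order shared by $K$ equal-variance Gaussian directed acyclic graphs (DAGs) on $p$ variables, given $n$ samples from each. The graphs are well conditioned but may be dense, and their weights are unrelated. We ask how far additional tasks can replace samples within a task. One sample per task suffices if there are exponentially many tasks. Polynomially many tasks suffice exactly when $n\ge m$, where $m$ is the least degree at which a polynomial approximates $1/x$ on the spectral interval to within half the signal strength. For every $n\ge m$, the minimax number of tasks is $p^{o(1)}\max\{1,p^{m-1}/n^m\}$, and a polynomial-time algorithm attains it. For $n<m$, every estimator needs $p^{\Omega(\log p)}$ tasks. The characterization holds for all sufficiently small signal strengths outside narrow windows at the jumps of $m$.

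## 1 Introduction

Related populations often share the direction of their causal relations but differ in the strength of those relations. Chen, Sun, Ellington, Xing and Song [1] model this by $K$ linear Gaussian models with one causal order. They show that, when the union of the supports stays small, a joint estimator recovers the order with effective sample size $nK$. They also ask whether pooling still helps without the assumption on the supports.

Their guarantee requires each task to be large enough for its own regressions. If a task is a patient or a small group of cells, it may contain only a few observations. This raises a further question: *how small can the tasks be, and at what rate can samples be exchanged for tasks?*

We answer it without any sparsity assumption. There is an explicit integer $m$, independent of $p$, such that:

- With $n\ge m$ samples per task, recovery is governed by $Kn^m/p^{m-1}$. The upper and lower bounds match up to a factor $p^{o(1)}$, uniformly in $n$.
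- With $m-1$ or fewer samples per task, the order is still recoverable, but no polynomial number of tasks suffices.

The lower bounds use two constructions. The first is an exact identity between mixtures of Wishart laws that have different spectra. The second converts a hard instance with unequal noise variances into one with exactly equal variances. It does so with *counterfeit noise*: a function of observed ancestors whose contribution cannot be told apart from fresh noise.

Section 2 gives background, Section 3 states the results and Section 4 describes the algorithm. Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Background

A linear structural equation model (SEM) is
$$X=G^\top X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),$$
where $\Omega$ is diagonal and the support of $G$ is acyclic. Its covariance is $\Sigma=(I-G)^{-\top}\Omega(I-G)^{-1}$.

**Causal order.** A permutation $\pi$ is a causal order if $G_{ij}\ne0$ implies $\pi(i)<\pi(j)$. An edge $i\to j$ is *covering* if there is no other directed path from $i$ to $j$. The covering edges determine the set of causal orders. A set of nodes is *ancestral* if it contains the parents of all its members.

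**Equal variance.** Regressing each variable on its predecessors represents a positive definite $\Sigma$ as an SEM in any given order. We call $\Sigma$ *$\tau$-equal for $\pi$* if all residual variances in the order $\pi$ equal $\tau$. Equal variances make the DAG identifiable [2].

## 3 Joint estimation from small tasks

Task $k\in[K]$ is an SEM with parameters $G^{(k)},\Omega^{(k)},\Sigma^{(k)}$. We observe $n$ samples from each task, all independent. The *union graph* contains $i\to j$ if some $G^{(k)}_{ij}\neq0$.

### 3.1 Assumption

Fix known constants $0<a<b$ and $0<\gamma<1/a-1/b$.

**Condition 3.1 (Consistent causal orders).** The union graph is acyclic. Its set of causal orders is denoted by $\Pi_0$.

**Condition 3.2 (Equal variance).** $\Omega^{(k)}=\sigma_k^2I$, with $\sigma_k$ unknown.

**Condition 3.3 (Bounded spectrum).** $aI\preceq\Sigma^{(k)}\preceq bI$ for all $k$.

**Condition 3.4 (Signal strength).** Every covering edge $i\to j$ of the union graph satisfies $\frac1K\sum_k(G^{(k)}_{ij}/\sigma_k)^2\ge\gamma$.

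The first three conditions are those of [1] when all tasks are identifiable. The fourth takes the place of their omega-min condition. It concerns only covering edges, because imposing it on all edges would bound every out-degree by $1/(a\gamma)$.

**Definition 3.1.** $K^*(n,p)$ is the least $K$ for which some estimator returns an element of $\Pi_0$ with probability at least $2/3$ on every instance satisfying Conditions 3.1–3.4.

### 3.2 Main result: the number of tasks needed for order recovery

**Definition 3.2 (Critical task size).** Let
$$\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad n_*=\frac{\log\big((1/a-1/b)/\gamma\big)}{\log(1/\rho)},\qquad m=\lfloor n_*\rfloor+1 .$$

Throughout, $c$ and $C$ are positive constants depending only on $a,b,\gamma$.

**Theorem 3.1 (Upper bounds).** Let $p\ge2$.

(a) If $n\ge m$ and $0<\delta<1/2$, then Algorithm 1 returns an element of $\Pi_0$ with probability at least $1-\delta$ whenever
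$$K\ge C\Big(\frac1n+\frac{p^{m-1}}{n^m}\Big)\log^{2m}(p/\delta).$$

(b) $K^*(n,p)\le e^{Cp}$ for every $n\ge1$.

**Theorem 3.2 (Lower bounds).** There is $\gamma_0=\gamma_0(a,b)>0$ such that the following holds for $\gamma\le\gamma_0$, every integer $1\le\ell\le n_*-\gamma^{1/4}$, and all $p\ge C$.

(a) $K^*(n,p)\ge e^{-C\sqrt{\log p}}\,p^{\ell}/n^{\ell+1}$ for every $n\ge1$.

(b) $K^*(n,p)\ge\exp(c\log^2p)$ for every $n\le\ell$.

Both bounds hold even if all tasks have the same known noise variance and only the order of the last two nodes is unknown.

Taking $\ell=m-1$ gives the characterization.

**Corollary 3.3.** If $\gamma\le\gamma_0$ and the fractional part of $n_*$ is at least $\gamma^{1/4}$, then as $p\to\infty$,
$$K^*(n,p)=p^{o(1)}\max\Big\{1,\frac{p^{m-1}}{n^m}\Big\}\quad\text{uniformly over }n\ge m,$$
$$\exp(c\log^2p)\le K^*(n,p)\le e^{Cp}\quad\text{for }1\le n<m.$$

**Discussion on the threshold.** For large $b/a$, $n_*$ is about $\frac12\sqrt{b/a}\,\log\frac1{a\gamma}$. For fixed $n$, the limit of $\log K^*/\log p$ is infinite up to $n=m-1$ and equals $m-1$ from $n=m$ on. If the fractional part of $n_*$ is below $\gamma^{1/4}$, Theorem 3.2 applies with $\ell=m-2$ and still locates the threshold to within one sample.

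**Effective sample size.** For $m\le n\le p$, the effective sample size is $nK(n/p)^{m-1}$. Pooling therefore helps without shared supports, but less than in the sparse setting of [1]. The guarantee in [1] requires $n\gtrsim d\log p$ for a degree parameter $d$, which can equal $p-1$ here.

**Separate estimation.** For $K=1$, the corollary says that ordering one dense DAG takes $p^{1-1/m+o(1)}$ samples, which is fewer than the number of variables.

## 4 Algorithm

The algorithm removes sinks, which it recognizes from the diagonal of the precision matrix as in [3]. It estimates the average of that diagonal over tasks using the path statistics of Kong and Valiant [7, 8].

Put $\Gamma_q(a,b)=(1/a-1/b)\rho^q$ and $\Delta=(\gamma-\Gamma_m(a,b))/2$. Since $m>n_*$, we have $\Delta>0$. Lemma D.1 gives a polynomial $P(x)=\sum_{q=0}^mP_qx^q$ with
$$|P(x)-1/x|\le\gamma/2-\Delta\quad\text{on }[a,b].\tag{1}$$

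Let $x_1,\dots,x_n$ be the samples of task $k$, restricted to a set $S\ni j$. Put $M^{(k)}_0(j,S)=1$ and
$$M^{(k)}_q(j,S)=\binom nq^{-1}\sum_{i_1<\dots<i_q}x_{i_1j}\langle x_{i_1},x_{i_2}\rangle\cdots\langle x_{i_{q-1}},x_{i_q}\rangle x_{i_qj}.\tag{2}$$
The pooled statistic is
$$\widehat\Theta_j(S)=\frac1K\sum_{k=1}^K\sum_{q=0}^mP_qM_q^{(k)}(j,S).$$
The sum in (2) equals $y^\top U^{q-1}y$, where $y=(x_{ij})_{i\le n}$ and $U$ is the strictly upper triangular part of the Gram matrix. It can therefore be computed in polynomial time.

We also fix a finite sum $\psi(x)=\sum_{q\ge0}\psi_q\cos(\sqrt{2q}\,x)$ whose mean under $\mathcal N(0,v)$ is within $\Delta/6$ of $1/v$ for all $v\in[a,b]$. That mean is $\sum_q\psi_qe^{-qv}$, so $\psi$ exists by the Weierstrass theorem.

**Algorithm 1 (Pooled sink removal).**

1. For each $j$, average $\psi$ over all $nK$ observations of variable $j$. Let $\widehat\omega$ be the largest average. Set $S=[p]$.
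2. Remove from $S$ all $j$ with $\widehat\Theta_j(S)\le\widehat\omega+\gamma/2$, and place them before the nodes removed earlier. If there are none, report failure.
3. Repeat step 2 until $S$ is empty.

## 5 Related work

**Single DAG estimation.** Equal-variance models can be ordered through precision diagonals [3] or conditional variances [4]. Sample bounds of order $d\log(p/d)$ for in-degree $d$, together with lower bounds, appear in [5, 6]. Those upper bounds are at least linear in $p$ for dense graphs.

**Multi-task learning.** Besides [1], Chang and Taskin [9] study multiple DAGs with a shared order and show that heterogeneity improves identifiability. Guo et al. [10] identify causal structure from two observations per environment when the mechanisms are drawn independently. Our task parameters are arbitrary, and our concern is the number of tasks.

**Functional estimation.** The closest technical work is by Kong and Valiant [8]. They estimate the residual variance of one well-conditioned regression to accuracy $\epsilon$ by polynomial approximation, with upper and lower sample bounds of the form $p^{1-1/\Theta(\log(1/\epsilon))}$. Theorem 3.1(a) adapts their estimator. Our main contribution is Theorem 3.2, which identifies the exact degree, holds within the equal-variance model, and treats tasks smaller than that degree.

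The duality between approximation and moment matching is a standard lower-bound tool [11]. That $n$ observations per individual reveal $n$ moments is familiar from binomial mixtures [12]. In our setting, Theorem 3.1(b) shows that the remaining information is present, and Theorem 3.2(b) bounds the cost of extracting it.

## 6 Conclusion and discussion

We have determined the smallest task size at which polynomially many tasks reveal a shared order, and the exchange rate between samples and tasks above that size. Below it, the growth of $K^*$ between $\exp(c\log^2p)$ and $e^{Cp}$ remains open. So does the exact exponent for large $\gamma$ and inside the excluded windows. The results are asymptotic in $p$, and we have not optimized the constants.

## A List of definitions and notations

1. $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ is the Hellinger distance. Markov kernels do not increase it. Its square is jointly convex and subadditive over products, and $H^2/2\le\mathrm{TV}\le H$.
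2. For a possibly random covariance $\Sigma$, $\mathcal L(\Sigma)$ is the law obtained by drawing $\Sigma$ once and then drawing $n$ samples from $\mathcal N(0,\Sigma)$.
3. To *rotate* a block of variables is to multiply its $n$-row data matrix $Z$ on the right by an independent Haar orthogonal matrix. This makes the task's covariance random. Given the unrotated data, the law of the result depends only on $ZZ^\top$ and the number of columns. It therefore suffices to compare Gram matrices of rotated blocks.
4. The symbols $\xi,\xi'$ denote fresh standard Gaussian vectors, and $e_i$ is a coordinate vector.
5. Constants in $O(\sqrt\gamma)$ depend only on $a,b$. "Large $s$" means $s\ge C$, and $o(1)$ in Appendix C refers to $s\to\infty$.

## B Details of Theorem 3.1: upper bounds

### B.1 Proof of part (a)

**Population gap.** Let $\omega=\frac1K\sum_k\sigma_k^{-2}$. If $S$ is ancestral in the union graph, then $X_S$ follows the restricted SEM, and
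$$\frac1K\sum_k\big((\Sigma^{(k)}_{SS})^{-1}\big)_{jj}=\omega+\sum_{l\in S}\frac1K\sum_k(G^{(k)}_{jl}/\sigma_k)^2.\tag{3}$$
This equals $\omega$ if $j$ is a sink of $S$. Otherwise, take a longest path from $j$ to one of its children in $S$. Its first edge is covering and lies in $S$, so (3) is at least $\omega+\gamma$.

By independence, $\mathbb EM_q^{(k)}=((\Sigma_{SS}^{(k)})^q)_{jj}$. By (1), $\mathbb E\widehat\Theta_j(S)$ is therefore within $\gamma/2-\Delta$ of (3).

**Variance.** Consider two summands of (2) that share $t$ sample indices. They are independent if $t=0$. If $t\ge1$, integrate out the unshared samples in their product. What remains is a product of four linear forms and $2(t-1)$ bilinear forms. Each bilinear form involves two distinct samples, and each shared sample occurs four times.

Wick's formula gives $3^t$ terms. Each is a product of two diagonal entries and some traces, all of powers of $\Sigma_{SS}^{(k)}$. A trace uses at least two bilinear forms, because only occurrences of the same sample are paired. Thus there are at most $t-1$ traces, and the covariance is at most $Cp^{t-1}$.

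The fraction of pairs sharing $t$ indices is at most $\binom qt(q/n)^t$. Hence
$$\operatorname{Var}\widehat\Theta_j(S)\le\frac CK\sum_{t=1}^m\frac{p^{t-1}}{n^t}\le\frac {C}K\Big(\frac1n+\frac{p^{m-1}}{n^m}\Big).$$

**Collecting the results.** Repeatedly removing all true sinks produces a deterministic sequence of ancestral sets, with at most $p^2$ pairs $(j,S)$. Each $\widehat\Theta_j(S)$ is a Gaussian polynomial of degree at most $2m$. Apply Lemma D.2 with $z=\log(2p^2/\delta)$. With probability at least $1-\delta/2$, all these statistics are within $\Delta/3$ of their means.

Next, $\Sigma^{(k)}_{jj}\ge\sigma_k^2$, with equality at a source of the union graph. So $\omega=\max_j\frac1K\sum_k1/\Sigma^{(k)}_{jj}$. Since $\psi$ is bounded, Hoeffding's inequality gives $|\widehat\omega-\omega|\le\Delta/3$ with probability at least $1-\delta/2$.

On these events, $\widehat\Theta_j(S)-\widehat\omega-\gamma/2$ is at most $-\Delta/3$ for sinks and at least $\Delta/3$ for other nodes. By induction, the algorithm follows the deterministic sequence. ∎

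### B.2 Proof of part (b)

Let $F(S)=\frac1K\sum_k\det(\Sigma^{(k)}_{SS})^{-1/2}$. For ancestral $S$ and $j\notin S$,
$$F(S\cup\{j\})=\frac1K\sum_k\sigma_k^{-|S|}\operatorname{Var}_k(X_j\mid X_S)^{-1/2}.$$
The noise of $j$ is independent of $X_S$ and of the parents of $j$. Conditional covariance matrices have eigenvalues at least $a$. Therefore
$$\operatorname{Var}_k(X_j\mid X_S)\ge\sigma_k^2+a\sum_{i\notin S}(G_{ij}^{(k)})^2,$$
and the left side equals $\sigma_k^2$ if all parents of $j$ lie in $S$.

If a parent lies outside $S$, the last edge of a longest path from it to $j$ is covering and starts outside $S$. In that case $F(S\cup\{j\})$ is smaller by at least $a\gamma b^{-(|S|+3)/2}/2\ge e^{-C_1p}$. Greedy maximization thus finds an order once all values of $F$ are known to within $e^{-C_1p}/3$.

Take one sample $x^{(k)}$ from each task and set
$$\widehat F(S)=\frac1K\sum_k(2\pi)^{-|S|/2}\int_{\|t\|^2\le C_2p}\cos\big(t^\top x^{(k)}_S\big)\,dt.$$
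The expected integrand is $\exp(-t^\top\Sigma^{(k)}_{SS}t/2)$, so the bias is at most
$$a^{-|S|/2}\Pr[\chi^2_{|S|}>aC_2p]\le(2/a)^{|S|/2}e^{-aC_2p/4}.$$
This is below $e^{-C_1p}/6$ for large $C_2$. Each summand has absolute value at most $e^{C_2p/2}$. Hoeffding's inequality and a union bound over the $2^p$ sets finish the proof. ∎

## C Details of Theorem 3.2: lower bounds

**Proof outline.** We first build two random covariances that are hard to distinguish but give their last variable different residual variances (Lemmas C.1 and C.2). We then convert this difference into the direction of an edge in an exactly equal-variance model (Lemma C.3). Lemmas C.4 and C.5 supply the smoothing estimate and the counterfeit noise.

### C.1 Proof of the theorem

Put $\zeta=\gamma^{1/3}$, $a'=a+\zeta$ and $b'=b-\zeta$. Since $\Gamma_\ell(a,b)=\gamma\rho^{\ell-n_*}$,
$$\log\frac{\Gamma_\ell(a',b')}{\gamma}\ge\gamma^{1/4}\log(1/\rho)-O_{a,b}\big(\zeta\log(1/\gamma)\big).$$
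For small $\gamma_0$, this gives $\Gamma_\ell(a',b')>(1+\zeta)\gamma$.

Take suitable proper mixtures of the two measures in Lemma D.1. We obtain probability measures $\mu_0,\mu_1$, both positive on the same points $\lambda_1,\dots,\lambda_r\in[a',b']$, where $r=\ell+2$. Their moments agree through order $\ell$, and
$$\frac1{v_0}-\frac1{v_1}=(1+\zeta)\gamma,\qquad\text{where }\frac1{v_h}=\int\frac{d\mu_h(x)}x .$$

Let $u>0$ solve $u^2=(v_1-v_0)(v_0+u)$, and put $\tau=v_0+u$ and $g=u/\tau$. Then $u,g=O(\sqrt\gamma)$, and for small $\gamma_0$,
$$v_1+u=\tau(1+g^2),\qquad \frac{g^2}\tau=\frac{(1+\zeta)\gamma v_0v_1}{\tau^2}>\gamma.\tag{4}$$

**Definition C.1.** An *$(N,s)$-pair* consists of two random covariances $\Sigma_0,\Sigma_1$ of the same fixed size, at most $N$. Their spectra always lie in $[a',b']$. Under $\Sigma_h$, the variance of the last variable given the others is always within $1/s$ of $v_h$. The *distance* of the pair is $H_0=H(\mathcal L(\Sigma_0),\mathcal L(\Sigma_1))$.

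**Lemma C.1.** If $N\ge Cn$, then for every $s$ there is an $(N,s)$-pair with $H_0^2\le Cn^{\ell+1}/N^\ell$.

**Lemma C.2.** If $n\le\ell$ and $s$ is a large integer, there is an $(s^3,s)$-pair with $H_0^2\le Ce^{-cs}$.

**Lemma C.3.** Let $s$ be a large integer, $n\le N$ and $p\ge Ns^2$. If an $(N,s)$-pair has distance $H_0$, then
$$K^*(n,p)\ge c\big/\big(H_0^2+N^3e^{-c\log^2s}\big).$$

**Detailed proof of Theorem 3.2.** For (a), take $s=\lceil\exp(C_1\sqrt{\log p})\rceil$ and $N=\lfloor p/s^2\rfloor$. Choose $C_1$ so that $N^3e^{-c\log^2s}\le p^{-\ell}$. If $N\ge Cn$, combine Lemmas C.1 and C.3. Otherwise the claimed bound is below one, for a suitable constant in its exponent.

For (b), take $s=\lfloor p^{1/5}\rfloor$ and combine Lemmas C.2 and C.3. The last assertion of the theorem holds because the tasks built in Appendix C.6 have that form. ∎

### C.2 Key lemma: smoothing by independent coordinates

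Let $Z$ have $n$ independent $\mathcal N(0,A)$ rows, with $\|A\|\le b$. Partition its columns into $L$ blocks, with coordinate projections $E_1,\dots,E_L$. Set
$$y_t=Z\beta_t+\sqrt{\nu_t}\,\xi,\qquad W_l=ZE_lZ^\top+\sum_{j=1}^qW_{l,j}.$$
Here $\beta_t$ and $\nu_t\ge a/4$ are smooth on a compact interval. Each $W_{l,j}$ is the $n\times n$ Gram matrix of $D\ge8n$ fresh $\mathcal N(0,\alpha)$ variables, with $\alpha\ge a$. For a word $w=(l_1,\dots,l_j)$, write $A_w=AE_{l_j}A\cdots E_{l_1}A$, and put $A_\emptyset=A$.

**Lemma C.4.** Suppose that $\nu_t+\beta_t^\top A\beta_t$ is constant in $t$, and that so is $\beta_t^\top A_w\beta_t$ whenever $1\le|w|<q$. Then the laws of $(y_t,W_1,\dots,W_L)$ at the two endpoints are within Hellinger distance
$$\sqrt{\frac{nb}a}\Big(\frac{4b^2n}{a^2D}\Big)^{q/2}\int\|\dot\beta_t\|\,dt.$$

*Proof.* Let $T_l$ be the symmetric matrix of differential operators with entries $(1+\delta_{ii'})\,\partial/\partial(W_l)_{ii'}$. For a smooth compactly supported $f(y,W)\in\mathbb R^n$, its divergence with respect to a column $z_j$ of $Z$ in block $l$ is $\beta_j\operatorname{div}_yf+z_j^\top T_lf$. Gaussian integration by parts therefore gives, for every vector $x$,
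$$\mathbb E[(Zx)^\top f]=\beta^\top Ax\;\mathbb E\operatorname{div}_yf+\sum_l\mathbb E[(ZE_lAx)^\top T_lf].\tag{5}$$

For a scalar test function $F(y,W)$,
$$\tfrac d{dt}\mathbb EF=\tfrac12\dot\nu\,\mathbb E[\nabla_y^\top\nabla_yF]+\mathbb E[(Z\dot\beta)^\top\nabla_yF].$$
Write $T_w=T_{l_j}\cdots T_{l_1}$, $x_w=E_{l_j}A\cdots E_{l_1}A\dot\beta$ and $d_w=\mathbb E[\nabla_y^\top T_w\nabla_yF]$. Applying (5) $q$ times yields
$$\tfrac d{dt}\mathbb EF=\tfrac12\dot\nu\,d_\emptyset+\sum_{|w|<q}(\beta^\top A_w\dot\beta)\,d_w+\sum_{|w|=q}\mathbb E[(Zx_w)^\top T_w\nabla_yF].$$
Reversing $w$ transposes $A_w$ and preserves $d_w$. So in the first sum we may replace $\beta^\top A_w\dot\beta$ by $\frac12\frac d{dt}(\beta^\top A_w\beta)$. By the hypotheses, only the last sum survives.

The density of $W_{l,j}$ is proportional to $(\det W)^{(D-n-1)/2}e^{-\operatorname{tr}W/(2\alpha)}$, and its extension by zero is $C^1$. Integration by parts in $W_{l,j}$ thus replaces $T_l$ by
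$$R_{l,j}=\alpha^{-1}I-(D-n-1)W_{l,j}^{-1}.$$
By Lemma D.3, $\mathbb ER_{l,j}=0$ and $\mathbb ER_{l,j}^2=\kappa I$, where
$$\kappa=\frac1{\alpha^2}\Big(\frac{(D-1)(D-n-1)}{(D-n)(D-n-3)}-1\Big)\le\frac{n+1}{\alpha^2(D-n-3)}\le\frac{4n}{a^2D}.$$
Use the summand $W_{l_j,j}$ for the $j$-th letter of $w$, and use $\xi$ for $\nabla_y$. This gives $\frac d{dt}\mathbb EF=\mathbb E[F\Psi]$, with
$$\Psi=\nu^{-1/2}\sum_{|w|=q}(Zx_w)^\top R_{l_q,q}\cdots R_{l_1,1}\,\xi.$$

Terms from different words are orthogonal, since their product contains some centered independent matrix exactly once. Also $\sum_l\|E_lAx\|^2\le b^2\|x\|^2$. Hence
$$\mathbb E\Psi^2=\frac{n\kappa^q}\nu\sum_{|w|=q}x_w^\top Ax_w\le\frac{4nb}a(\kappa b^2)^q\|\dot\beta\|^2.$$

The law of $W$ does not depend on $t$, and the conditional density $\phi_t(y\mid W)$ is positive and $C^1$ in $t$. We have shown that $\dot\phi_t/\phi_t=\mathbb E[\Psi\mid y_t,W]$. Therefore $\|\partial_t\sqrt{\phi_t}\|_2\le\frac12(\mathbb E\Psi^2)^{1/2}$. Integrate over $t$. ∎

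### C.3 Proof of Lemma C.1

For $h=0,1$, choose a symmetric matrix
$$\begin{pmatrix}A_h&c_h\\c_h^\top&d_h\end{pmatrix}$$
with eigenvalues $\lambda_i$, such that the last basis vector has coordinates $\sqrt{\mu_h(\lambda_i)}$ in its eigenbasis. The last diagonal entry of its $j$-th power is $\int x^jd\mu_h$. Taking $j=-1$ gives $d_h-c_h^\top A_h^{-1}c_h=v_h$.

For $j\ge2$, block multiplication shows that this entry is $c_h^\top A_h^{j-2}c_h$ plus a fixed polynomial in $d_h$ and the numbers $c_h^\top A_h^ic_h$ with $i<j-2$. By induction, moment matching gives
$$d_0=d_1,\qquad c_0^\top A_0^ic_0=c_1^\top A_1^ic_1\quad(0\le i\le\ell-2).$$

These are the hypotheses of Lemma C.4 with $L=1$, $q=\ell$, $A=A_0\oplus A_1$ and, for $0\le t\le\pi/2$,
$$\beta_t=(\cos t\,A_0^{-1}c_0,\ \sin t\,A_1^{-1}c_1),\qquad\nu_t=v_0\cos^2t+v_1\sin^2t.$$
Take $\alpha=v_0$ and $D=\lfloor(N-2r)/\ell\rfloor$. Rotate $Z$ together with the $\ell D$ fresh variables, and put $y_t$ last. At both endpoints the spectrum lies in $[a',b']$, and the residual variances are exactly $v_0$ and $v_1$. Lemma C.4 gives the distance. ∎

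### C.4 Proof of Lemma C.2

For $M\in\mathbb N^r$, let $\Lambda_M$ be the diagonal matrix in which $\lambda_i$ has multiplicity $M_i$. Let $\mathcal P_M=\mathcal L(O^\top\Lambda_MO)$, with $O$ Haar. The Gram matrix $W$ of the data satisfies
$$\mathbb Ee^{-\operatorname{tr}(TW)/2}=\prod_i\det(I_n+\lambda_iT)^{-M_i/2}\qquad(T\succeq0).$$
Deleting two copies of $\lambda_i$ multiplies this transform by $\det(I_n+\lambda_iT)$, which is a polynomial in $\lambda_i$ of degree at most $n\le\ell$. Moment matching and uniqueness of Laplace transforms give the exact identity
$$\sum_i\mu_0(\lambda_i)\,\mathcal P_{M-2e_i}=\sum_i\mu_1(\lambda_i)\,\mathcal P_{M-2e_i}\qquad\text{whenever all }M_i\ge2.\tag{6}$$

Let $B=\lfloor s^3/4\rfloor$ and start from $M_i=2\lceil B\mu_0(\lambda_i)+B\mu_1(\lambda_i)\rceil$. Under hypothesis $h$, make $B$ independent draws from $\mu_{1-h}$, deleting two copies of the drawn value each time. The final dimension is deterministic and lies in $[2B,2B+2r]$. If a multiplicity is negative, assign an arbitrary fixed law to the data.

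Change the draws from $\mu_1$ to $\mu_0$ one at a time. By (6), a change has no effect unless the other draws leave some multiplicity below two. This requires the count of some $\lambda_i$ to exceed its mean by $B\min_h\mu_h(\lambda_i)$. By Hoeffding's inequality, the two data laws are within total variation $Bre^{-cB}$.

Under hypothesis $h$, the final multiplicities have means $2B\mu_h(\lambda_i)+O(1)$. The reciprocal of the last residual variance is $o^\top\Lambda_M^{-1}o$, with $o$ uniform on the sphere. Apply Hoeffding's inequality to $M$, and concentration on the sphere to this Lipschitz function of $o$. Except with probability $Ce^{-cB/s^2}$, all multiplicities are positive and the residual variance is within $1/s$ of $v_h$. Conditioning each prior on its good event gives the required pair. ∎

### C.5 Key lemma: counterfeit noise

**Lemma C.5.** Fix a constant $C_0$ and let $s$ be a large integer. Let $n\le N$ and $N_1\le2Ns$. There is a Markov kernel $\mathcal K$ with the following property.

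Suppose that $V,\Sigma$ have size $N_1$, that $V\succeq\frac a2I$ is $\tau$-equal for an order $\pi$, and that $\|\Sigma-V\|\le C_0/s$. Then there is a random covariance $\Sigma^+$ on the old variables and a fixed list of at most $Ns^2/4$ new ones such that:

(i) $\Sigma^+$ is $\tau$-equal for the order consisting of the new list followed by $\pi$, and the old variables have conditional covariance $V$ given the new ones;

(ii) $\|\Sigma^+-\tau I\oplus V\|\le O(\sqrt\gamma)+o(1)$;

(iii) $H(\mathcal L(\Sigma^+),\mathcal K\mathcal L(\Sigma))\le N^{3/2}e^{-c\log^2s}$.

*Proof. (1) One variable.* Put $L=\lfloor\log s/(2\log(2e/\gamma))\rfloor$. For $0\le j<L$, let
$$x_j=\frac{\gamma j}{L-1},\qquad f_j=\prod_{j'\ne j}(x_j-x_{j'})^{-1}.$$
These are divided-difference weights, so $\sum_jf_jx_j^d$ is $0$ for $0\le d\le L-2$ and is $1$ for $d=L-1$. Moreover,
$$\sum_j|f_j|=\frac{(2(L-1)/\gamma)^{L-1}}{(L-1)!}\le(2e/\gamma)^{L-1}\le\sqrt s.$$

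Take independent standard Gaussians $\varepsilon_{l,j}$ for $1\le l\le L$, and put $\varepsilon_{0,j}=0$. Define
$$Z_{l,j}=\sqrt\tau\,(\varepsilon_{l,j}+\sqrt{x_j}\,\varepsilon_{l-1,j}),\qquad U_j=\sum_{l=1}^L(-\sqrt{x_j})^{l-1}\varepsilon_{l,j}.$$
Then $U_j$ is a linear function of the chain $Z_{\cdot,j}$, and
$$\operatorname{Cov}(Z_{\cdot,j},U_j)=\sqrt\tau\,e_1,\qquad\operatorname{Var}U_j=1+x_j+\dots+x_j^{L-1}.$$
The covariance $A_j$ of the chain is tridiagonal. Its diagonal entries are $\tau$ or $\tau(1+x_j)$, and its adjacent entries are $\tau\sqrt{x_j}$. In particular $\|A_j-\tau I\|=O(\sqrt\gamma)$, so its spectrum lies in $[a,b]$.

Let $\eta=2C_0/\sqrt s$. For $|t|\le C_0/s$, set
$$U(t)=\sum_j\sqrt{\eta+tf_j}\,U_j=\beta_t^\top Z.$$
The numbers $\eta+tf_j$ lie in $[\eta/2,3\eta/2]$. Hence
$$\operatorname{Var}U(t)=\operatorname{Var}U(0)+t=O(L\eta)=o(1),\qquad\int\|\dot\beta_t\|\,dt\le C\sqrt\eta\le C.$$

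Let $A=\bigoplus_jA_j$, and let block $l$ consist of the variables $Z_{l,\cdot}$. For a nonempty word $w$, the quantity $\beta_t^\top A_w\beta_t$ vanishes unless $w$ starts and ends at $1$. In that case it equals
$$\tau\sum_j(\eta+tf_j)\prod_{i<|w|}(A_j)_{l_{i+1}l_i}.$$
A closed walk on a path has an even number of off-diagonal steps. The product is therefore a polynomial in $x_j$ of degree at most $|w|-1$, and the expression is constant in $t$ when $|w|<L$.

Fix $|t_0|\le C_0/s$. Apply Lemma C.4 between $t=0$ and $t=t_0$, with $q=L$, $D=Ns$, $\alpha=\tau$ and $\nu_t=a/2+t_0-t$. Jointly with the padded Gram matrices of the blocks, $n$ samples of
$$U(t_0)+\sqrt{a/2}\,\xi\qquad\text{and of}\qquad U(0)+\sqrt{a/2+t_0}\,\xi\tag{7}$$
are within Hellinger distance $C\sqrt n\,(C/s)^{L/2}$.

*(2) Construction.* Write $\Sigma-V=Q\operatorname{diag}(t_1,\dots,t_{N_1})Q^\top$ with $Q$ orthogonal. Take $N_1$ independent copies $(Z^{(i)},U^{(i)})$ of the variables in step (1), and define the old variables by
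$$X=V^{1/2}\xi+Q\,\big(U^{(i)}(t_i)\big)_{i\le N_1}.$$
Layer $l$ consists of block $l$ from every copy, together with $LD$ fresh $\mathcal N(0,\tau)$ variables. Rotate each layer. The rotated layers are the new variables, and there are at most $3NsL^2\le Ns^2/4$ of them.

Fix the rotations. Each layer has conditional covariance $\tau I$ given the earlier layers, and $X$ has conditional covariance $V$ given all layers. This proves (i).

For (ii), the covariance of the layers is within $O(\sqrt\gamma)$ of $\tau I$. The vector $(U^{(i)}(t_i))_i$ has covariance of norm $o(1)$. By Cauchy–Schwarz, its cross-covariance with the layers also has norm $o(1)$.

*(3) Distance.* Represent $V^{1/2}\xi$ as $(V-\frac a2I)^{1/2}\xi'+\sqrt{a/2}\,Q\xi$. Make the replacement (7) for one copy at a time. The other copies only append independent data and add their Gram matrices to those of the layers, which is a Markov kernel. So the same padding serves every replacement. The total distance is at most
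$$CN_1\sqrt n\,(C/s)^{L/2}\le N^{3/2}e^{-c\log^2s}.$$

After all replacements, $X$ is the sum of an independent $\mathcal N(0,\Sigma)$ vector and $Q(U^{(i)}(0))_i$. Replacing each $Z^{(i)}$ by $\sum_{i'}Q_{ii'}Z^{(i')}$ preserves the joint law of the copies and the Gram matrix of every layer. So the joint law of $Q(U^{(i)}(0))_i$ and the rotated layers does not depend on $Q$.

Let $\mathcal K$ add $(U^{(i)}(0))_i$ to its input and append the rotated layers. This kernel does not depend on $V$, $\Sigma$ or $\pi$, and (iii) follows. ∎

### C.6 Proof of Lemma C.3

For each $h\in\{0,1\}$, we construct a random task in four steps.

*(1) Creating the edge.* Draw two independent systems with covariances $\Sigma_h$ and $\Sigma_{1-h}$. Call their last variables $Y_1,Y_2$, and call all their other variables $Z$. Add one common $\mathcal N(0,u)$ noise to $Y_1$ and $Y_2$. By (4), when $h=0$,
$$\operatorname{Cov}\big((Y_1,Y_2)\mid Z\big)=\tau\begin{pmatrix}1&g\\g&1+g^2\end{pmatrix}+O(1/s).$$
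When $h=1$, the roles of $Y_1,Y_2$ are exchanged. Let $\pi_h$ list all other variables in a fixed order, followed by $Y_1,Y_2$ if $h=0$ and by $Y_2,Y_1$ if $h=1$.

*(2) Making the variances nearly equal.* Replace each coordinate $z$ of $Z$ by the $s$ coordinates
$$s^{-1/2}z\mathbf 1+\sqrt\tau\,(I-\mathbf 1\mathbf 1^\top/s)\xi.$$
This only adds eigenvalues equal to $\tau$, and it preserves the conditional covariance of $(Y_1,Y_2)$.

If $Z$ had covariance $A$, the new block has covariance $\tau I+(A-\tau I)\otimes\mathbf 1\mathbf 1^\top/s$ and precision $\tau^{-1}I+(A^{-1}-\tau^{-1}I)\otimes\mathbf 1\mathbf 1^\top/s$. A conditional variance within the block lies between the reciprocal precision diagonal and the marginal variance. Both are $\tau+O(1/s)$.

So in the order $\pi_h$, the full covariance is $\Sigma=(I-G)^{-\top}\Omega(I-G)^{-1}$ with $\|\Omega-\tau I\|=O(1/s)$. The edge between the last two nodes has weight $g+O(1/s)$.

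*(3) Making the variances exactly equal.* Put $V=\tau(I-G)^{-\top}(I-G)^{-1}$. Since $\|(I-G)^{-1}\|^2\le\|\Sigma\|/\min_j\Omega_{jj}\le C$, we have $\|\Sigma-V\|\le C_0/s$, and so $V\succeq\frac a2I$. Replace $\Sigma$ by the matrix $\Sigma^+$ of Lemma C.5. The model is now $\tau$-equal, has at most $Ns^2/2$ variables, and has the same last edge.

*(4) Enforcing Condition 3.4.* Insert an isolated $\mathcal N(0,\tau)$ node after every variable except $Y_1,Y_2$. Add more such nodes at the front to reach $p$ variables, with $Y_1,Y_2$ labelled $p-1,p$. Let $G$ now denote the weight matrix of this model. It vanishes on all consecutive pairs of $\pi_h$ except the last.

Let $J$ be the adjacency matrix of the path $1\to\dots\to p-2$, together with the edges $p-2\to p-1$ and $p-2\to p$. Apply the map $X\mapsto(I-gJ^\top)^{-1}X$. The noise remains $\tau I$, and the weight matrix becomes $G+gJ-gJG$.

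Both $J$ and $G$ are consistent with $\pi_h$, so $JG$ vanishes on consecutive pairs. Each consecutive pair therefore has weight $g$, except the last, which has weight $g+O(1/s)$. For any collection of such tasks, these pairs are exactly the covering edges and $\Pi_0=\{\pi_h\}$. Condition 3.4 follows from (4) for large $s$.

**Collecting the results.** The spectrum starts in $[a',b']$. Each step widens this interval by at most $O(\sqrt\gamma)+o(1)$, because $u,g=O(\sqrt\gamma)$, $\|J\|\le2$ and Lemma C.5(ii) holds. The available slack is $\gamma^{1/3}$. Thus Condition 3.3 holds for small $\gamma_0$ and large $s$.

Let $\mathcal Q_h$ be the data law of the resulting random task. The two initial product laws are within distance $2H_0$. Adding the common noise, and steps (2) and (4), are Markov kernels that do not depend on $h$. By Lemma C.5 and convexity, step (3) differs from the common kernel $\mathcal K$ by at most $N^{3/2}e^{-c\log^2s}$. Hence
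$$H(\mathcal Q_0,\mathcal Q_1)\le2H_0+2N^{3/2}e^{-c\log^2s}.$$

Draw $K$ tasks independently under hypothesis $h$. Every realization satisfies Conditions 3.1–3.4 and has the unique order $\pi_h$. An estimator with success probability $2/3$ therefore forces
$$\tfrac13\le\mathrm{TV}(\mathcal Q_0^{\otimes K},\mathcal Q_1^{\otimes K})\le\sqrt K\,H(\mathcal Q_0,\mathcal Q_1),$$
which proves the lemma. ∎

## D Useful results in existing works

**Lemma D.1 (Chebyshev; see [13]).** The best uniform approximation of $1/x$ on $[a,b]$ by polynomials of degree at most $q$ has error $\Gamma_q(a,b)/2$. The error attains this magnitude, with alternating signs, at $q+2$ points.

Consequently, there are probability measures $\mu_+,\mu_-$ whose supports partition these points, whose moments agree through order $q$, and which satisfy $\int x^{-1}d(\mu_+-\mu_-)=\Gamma_q(a,b)$. They are the normalized positive and negative parts of the divided-difference weights at those points, which also alternate in sign.

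**Lemma D.2 (Gaussian hypercontractivity; see [14]).** If $f$ is a polynomial of degree at most $d$ in jointly Gaussian variables and $z\ge2$, then $\|f\|_z\le(z-1)^{d/2}\|f\|_2$. Hence $\Pr[|f|>e\,z^{d/2}\|f\|_2]\le e^{-z}$.

**Lemma D.3 (Inverse Wishart moments [15]).** If $W$ is an $n\times n$ Wishart matrix with identity scale and $D>n+3$ degrees of freedom, then
$$\mathbb EW^{-1}=\frac I{D-n-1},\qquad\mathbb EW^{-2}=\frac{(D-1)\,I}{(D-n)(D-n-1)(D-n-3)}.$$
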